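# Quantile Partial Correlation Screening Without Density or Eigenvalue Conditions

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Existing uniform convergence theorems for the sample quantile partial correlation require a regular conditional density for the response and bounded sparse eigenvalues for the predictors. We remove both requirements for a class of designs containing all Gaussian and log-concave laws. For an arbitrary continuous response, $p$ predictors, and conditional sets of size at most $r$, the uniform error is of order
$$(\log p/n)^{1/4}+(r/n)^{1/2}\log(en/r).$$
Neither term can be improved for the sample statistic. The first is also a minimax lower bound, even for Gaussian predictors and a linear conditional median. The minimax rate is therefore $(\log p/n)^{1/4}$, independently of $r$, for all set sizes admitted by the theorem of Ma, Li, and Tsai (2017). Uniformly over all conditional sets, including those chosen from the data, it is $\{r\log(ep/r)/n\}^{1/4}$. The proof compares the quantile regression fits from two independent samples and does not require either fit to be consistent.

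**KEYWORDS:** Log-concavity; Minimax rate; Quantile partial correlation; Screening

## 1. Introduction

When predictors far outnumber observations, an analysis often begins by discarding those that appear unrelated to the response. Fan and Lv (2008) did this with marginal correlations, and He, Wang, and Hong (2013) developed marginal screening for conditional quantiles. Because marginal rankings are unreliable for correlated predictors, Ma, Li, and Tsai (2017) proposed ranking by the quantile partial correlation (QPCOR) of Li, Li, and Tsai (2015). Xia and Li (2021) studied a related copula-based measure.

The theory of QPCOR screening rests on Theorem 1 of Ma, Li, and Tsai (2017). With one conditional set of size at most $r$ for each of $p$ predictors, it gives a uniform error of order at best $r(\log p/n)^{1/2}$. Chen and Lee (2024) reported errors in its proof, gave a revised theorem whose error is at best $r^{1/2}(\log p/n)^{1/4}$, and extended it to mixing sequences.

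Both articles first prove that the quantile regression coefficients are consistent. They therefore need a conditional density that is Lipschitz and positive near the fit of every submodel. This is hard to justify, since most submodels are misspecified and their fits may pass through regions with almost no response mass. They also need bounded sparse eigenvalues. Ma, Li, and Tsai (2017, Example 4) observed that their own simulation designs violate this condition, and they posed its relaxation as a problem.

Results free of density bounds are known in conformal prediction (Gibbs, Cherian, and Candès 2025; Duchi 2025). They control the correlation of the residual signs with functions *in* the span of the regressors, which the estimating equations determine. QPCOR is the correlation with a variable *orthogonal* to that span, so these results do not apply to it.

In this article, we find the exact worst-case order of the error of the sample QPCOR when the response is unrestricted apart from continuity. The predictors may have any nonsingular covariance matrix, but must satisfy an anti-concentration condition. For these designs, we remove the factor $r^{1/2}$ from the bound of Chen and Lee (2024), drop the density, eigenvalue, and boundedness conditions, and extend consistency from $r=o(n^{1/2})$ to $r=o(n)$. We prove matching lower bounds and show that the anti-concentration condition cannot be omitted. If density bounds do hold, the same statistic converges at a square-root rate.

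Section 2 defines QPCOR and describes the idea of the proof. Section 3 states the upper and lower bounds, Section 4 applies them to screening, and Section 5 discusses what remains open. The Appendix contains the proofs.

## 2. Quantile Partial Correlation (QPCOR)

Let $(Y_i,\mathbf X_i)$, $i\le n$, be independent copies of $(Y,\mathbf X)$, where $\mathbf X\in\mathbb R^p$ has a nonsingular covariance matrix. We write $P$ and $P_n$ for population and sample averages, $\|\cdot\|$ and $\|\cdot\|_n$ for the corresponding $L_2$ norms, and $\Pr$ for probability over the sample. A fitted function is held fixed under $P$. For $\tau\in(0,1)$, let $\psi(w)=\tau-1\{w<0\}$ and $\rho(w)=w\psi(w)$.

*Population and sample versions.* For $S\subset\{1,\dots,p\}$, let $V_S$ be the space of affine functions of $\mathbf X_S$. Let $f_S$ minimize $P\{\rho(Y-f)-\rho(Y)\}$ over $V_S$. This criterion is finite, convex, and coercive without any moment of $Y$. For $j\notin S$, let $U_{j,S}$ be the residual from projecting $X_j$ on $V_S$, scaled to have norm one. Then
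$$q(j,S)=\frac{P\{\psi(Y-f_S)U_{j,S}\}}{\sqrt{\tau(1-\tau)}},\qquad 
\widehat q(j,S)=\frac{P_n\{\psi(Y-\widehat f_S)\widehat U_{j,S}\}}{\sqrt{\tau(1-\tau)}}. \tag{1}$$
Here $\widehat f_S$ is any measurable minimizer of $P_n\rho(Y-f)$ over $V_S$, and $\widehat U_{j,S}$ is the least squares residual scaled to have sample norm one, or zero if it vanishes. These are the quantities (6) and (8) of Ma, Li, and Tsai (2017). Both are bounded in absolute value by $\{\tau(1-\tau)\}^{-1/2}$.

*Sign changes.* Suppose that $(Y,\mathbf X)$ puts no mass on the graph of an affine function. Put $R=Y-f_S$ and $s=\operatorname{sgn}(R)$. For $h\in V_S$, let $W_h=\{sh>|R|\}$ be the event that $Y$ lies between $f_S$ and $f_S+h$. Then
$$P\{\psi(R)v\}=0\quad(v\in V_S),\qquad \psi(R)-\psi(R-h)=s1_{W_h}\quad\text{a.s.} \tag{2}$$
If $f_S+h$ is another minimizer, (2) gives $P(|h|1_{W_h})=0$, and hence $P(W_h)=0$. Thus $q(j,S)$ is well defined even when the coefficients are not identified.

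The error of $\widehat q$ is governed by $W_{\widehat h}$, where $\widehat h=\widehat f_S-f_S$. Without a lower bound on the density, this event can have large probability by hiding in a narrow slab around $\{\widehat h=0\}$. A direct argument then gives only the order $\{(r+\log p)/n\}^{1/4}$. To remove $r$ from the fourth root, we show that such a slab must be almost perpendicular to a direction in a small subspace determined by an independent sample. The noise in that subspace does not grow with $r$.

## 3. Theoretical Properties

Call a vector of affine functions of $\mathbf X$ *standardized* if it has mean zero and identity covariance. We use two conditions.

- **(A1)** $P\{Y=f(\mathbf X)\}=0$ for every affine $f$.
- **(A2)** For some $K\ge1$, every standardized $k$-vector has a density bounded by $K^k$. When $k\le2$, the density is also bounded by $K\exp(-|x|/K)$.

We call the design *sub-Gaussian* if, in addition, $P\exp(\xi^2/K^2)\le2$ for every standardized scalar $\xi$.

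Condition (A1) only excludes ties. The response may have gaps in its support, no density, and no moments. A discrete response satisfies (A1) after jittering (Machado and Santos Silva 2005), and our bounds do not depend on the size of the jitter.

Condition (A2) is invariant under invertible affine maps of $\mathbf X$, so it does not restrict the eigenvalues. It holds in the following two cases.

1. *Log-concave laws, with a universal $K$.* Marginals of these laws are log-concave. The bound $K^k$ is the slicing theorem of Klartag and Lehec (2025), and the exponential envelope in fixed dimension is in Kim and Samworth (2016). Gaussian laws, including the compound symmetric ones, are also sub-Gaussian.
2. *Affine images of independent standardized variables with densities at most $K_0e^{-|x|/K_0}$.* Rudelson and Vershynin (2015) bound the density of any $k$-dimensional orthogonal projection $\xi$ by $(CK_0)^k$. Tilting by $\exp(\lambda^T\xi)$, with $|\lambda|$ a small constant, preserves independence and the bound $K_0$, and has a bounded normalizing constant. Applying their theorem to the tilted law gives the envelope.

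A *pair* is a $(j,S)$ with $j\notin S$. Define
$$\Delta(r,t)=\left(\frac tn\right)^{1/4}+\left(\frac rn\right)^{1/2}\log\frac{en}{r}.$$

**Theorem 1.** *Assume (A1) and (A2). Let $\mathcal I$ be a family of $N$ pairs with $|S|\le r$, where $1\le r\le n$. There is a constant $C_0$, depending only on $K$ and $\tau$, such that for $1\le t\le n^{3/7}$,*
$$\Pr\Big\{\max_{(j,S)\in\mathcal I}|\widehat q(j,S)-q(j,S)|>C_0\Delta(r,t)\Big\}\le Ne^{-t}. \tag{3}$$
*For a sub-Gaussian design, (3) holds for all $t\ge1$.*

**Remark 1.** Take one set $S_j$ per predictor. The choice $t=2\log p$ gives the rate in the abstract. In the parameterization of Ma, Li, and Tsai (2017), let $0<\kappa<1/4$ and $r=O(n^\omega)$ with $\omega<1-2\kappa$. For a sub-Gaussian design and large $n$, (3) gives
$$\Pr\Big\{\max_j|\widehat q(j,S_j)-q(j,S_j)|>n^{-\kappa}\Big\}\le p\exp(-cn^{1-4\kappa}).$$
The bound of Chen and Lee (2024) contains the same exponential term, but for the larger deviation $r^{1/2}n^{-\kappa}$.

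The next two theorems show that both terms of $\Delta$ are needed.

**Theorem 2.** *Let $\tau=1/2$. Let $(j_l,S_l)$, $1\le l\le N$, be pairs with $|S_l|=r\ge1$ and $|S_l\cap S_m|\le r/2$ for $l\ne m$. Suppose that $\{1,2\}$, $\{j_1,\dots,j_N\}$, and $\bigcup_lS_l$ are disjoint. There are laws $P_0,\dots,P_N$, with a common Gaussian design, such that:*

*(i) under each law, the conditional median of $Y$ is a multiple of $X_1$, and the conditional density is positive, bounded by one, and 1-Lipschitz;*

*(ii) for a universal $c>0$, every estimator $\widetilde q$ satisfies, under at least one of the laws,*
$$\Pr\Big[\max_l|\widetilde q(j_l,S_l)-q(j_l,S_l)|\ge c\min\Big\{1,\Big(\frac{\log(N+1)}n\Big)^{1/4}\Big\}\Big]\ge\frac17 .$$

**Theorem 3.** *Let $\tau=1/2$. There is a universal $c>0$ with the following property. For $1\le r\le cn$, there are a log-concave design, a response satisfying (A1), and a pair with $|S|=r$ for which*
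$$\Pr\big\{|\widehat q(j,S)-q(j,S)|\ge c(r/n)^{1/2}\log(en/r)\big\}\ge1/2 .$$

**Remark 2.** Theorems 1 and 2 determine two minimax rates, within the range of $t$ allowed in Theorem 1 and with rates truncated at one.

(a) *One set per predictor.* Apply Theorem 2 to $\lfloor p/2\rfloor-1$ distinct targets with distinct singleton sets. In the worst case over assignments with $|S_j|\le r$, the minimax rate is
$$(\log p/n)^{1/4}\qquad\text{whenever } r\le (n\log p)^{1/2}/\log^2(en).$$
For large $n$, this covers every $r=O(n^\omega)$ with $\omega<1/2$.

(b) *All sets of size at most $r$.* Let $r\le(p-3)/8$. There are at most $p(ep/r)^r$ pairs, so (3) gives the order
$$\{r\log(ep/r)/n\}^{1/4}.$$
Conversely, a random $r$-subset of $\{4,\dots,p\}$ shares more than $r/2$ elements with a given one with probability at most $2^r\{r/(p-3)\}^{r/2}$. A maximal family with overlaps at most $r/2$ therefore has at least $\{(p-3)/(4r)\}^{r/2}$ members. Theorem 2 with $j_l=3$ gives the matching lower bound.

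Condition (A2) excludes discrete predictors, which Ma, Li, and Tsai (2017) allow. Once the density condition is removed, however, boundedness and eigenvalue conditions do not ensure even uniform consistency.

**Proposition 1.** *Let $\tau=1/2$. For each $n$, there are two laws of $(Y,X_1,X_2)$ satisfying (A1), with $|X_1|,|X_2|\le1$ and predictor covariance eigenvalues in $[1/2,1]$, such that every estimator of $q(2,\{1\})$ errs by at least $1/4$ with probability at least $7/16$ under one of them.*

When density bounds are available, a standard curvature argument added to our lemmas gives the faster rate. Let $\chi=0$ for a sub-Gaussian design and $\chi=1$ otherwise.

**Proposition 2.** *In Theorem 1, suppose also that the density of $Y$ given $\mathbf X$ is at most $a_1$. Suppose that, for each pair, the density of $Y$ given $\mathbf X_S$ is at least $a_2>0$ within distance $a_3>0$ of $f_S$. Then (3) holds with $\Delta(r,t)$ replaced by $\{(r+t)/n\}^{1/2}+\chi t^2/n$, and with $C_0$ depending also on $a_1,a_2,a_3$.*

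## 4. QPCOR and Selection

The QPCS, QTCS, and QFR algorithms of Ma, Li, and Tsai (2017) choose their conditional sets from the data. Theorem 1 allows this, provided that $\mathcal I$ contains every pair that may occur. Let
$$\widehat{\mathcal M}_\nu=\{j:|\widehat q(j,S_j)|\ge\nu\},$$
where the $S_j$ may be random and $(j,S_j)\in\mathcal I$. The following is immediate from (3).

**Corollary 1.** *Under the conditions of Theorem 1, let $\nu\ge2C_0\Delta(r,t)$. With probability at least $1-Ne^{-t}$,*
$$\{j:|q(j,S_j)|\ge3\nu/2\}\subset\widehat{\mathcal M}_\nu\subset\{j:|q(j,S_j)|\ge\nu/2\}.$$
*On this event, every relevant predictor with $|q(j,S_j)|\ge3\nu/2$ is retained, and $|\widehat{\mathcal M}_\nu|\le2\nu^{-1}\sum_j|q(j,S_j)|$.*

**Remark 3.** Those algorithms use sets of size $r\asymp(n/\log n)^{1/2}$. At this size, and with $p\ge n$, neither earlier bound tends to zero. For $p$ polynomial in $n$, Corollary 1 permits a threshold of order $n^{-1/4}\log^{3/4}n$ for prescribed sets, and $(\log n/n)^{1/8}$ for arbitrary data-dependent sets. The threshold does not deteriorate as the predictors approach collinearity.

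## 5. Discussion

QPCOR depends on a quantile regression only through its residual signs. Under (A2), these signs are stable for every continuous response, even when the coefficients cannot be estimated. The price of an unrestricted response is a fourth root in place of a square root, and conditioning on almost $n^{1/2}$ predictors adds nothing to it.

Two questions remain. First, Theorem 3 concerns the sample QPCOR, and we do not know whether another estimator does better when the second term of $\Delta$ dominates. Second, Proposition 1 rules out a general theorem for discrete designs, but particular ones, such as independent binary predictors, may admit one.

## Appendix

We give five lemmas and then prove the theorems and propositions. Lemma A.5 is the main step. Constants $c,C>0$ depend only on $K$ and $\tau$.

Fix a pair, write $V=V_S$ and $U=U_{j,S}$, and let $R,s,W_h,\widehat h$ be as in Section 2. Put
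$$\Phi(h)=P(|h|1_{W_h}),\qquad G(v)=P_n\{\psi(R)v\}.$$
For any integer $d\ge\dim V$ and any $t\ge1$, put
$$\epsilon=\{(d+t)/n\}^{1/2},\qquad \ell=\log(1/\epsilon),\qquad \epsilon_1=\epsilon+\chi t^2/n .$$
In Lemmas A.3–A.5 we assume that $\epsilon\le\epsilon_0$, a sufficiently small constant.

By (A1), and because $\mathbf X_S$ has a density, almost surely all $R_i$ are nonzero and no member of $V$ interpolates more than $d$ observations. We work on this event.

The subgradient condition for $\widehat f_S$ provides numbers $\psi_i^*\in[\tau-1,\tau]$ such that $P_n(\psi^*v)=0$ for all $v\in V$, and $\psi^*_i=\psi(R_i-\widehat h_i)$ whenever $R_i\ne\widehat h_i$. Up to a shift, these are the regression rank scores of Gutenbrunner and Jurečková (1992). Set $w_i=s_i\{\psi(R_i)-\psi_i^*\}$. Then $w_i\in[0,1]$, with $w_i=1$ if $s_i\widehat h_i>|R_i|$ and $w_i=0$ if $s_i\widehat h_i<|R_i|$. Consequently,
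$$P_n(wsv)=G(v)\quad(v\in V),\qquad 
\Gamma:=G(\widehat h)=P_n(w|\widehat h|)\ge P_n(|\widehat h|1_{W_{\widehat h}}). \tag{A.1}$$

The square-root bound in the first lemma is a weighted form of the margin inequality used in classification (Tsybakov 2004).

**Lemma A.1.** *Let $v$ be affine with $\|v\|=1$, and let $x>0$. Then $P(|v|>x)\le Ce^{-cx}$ and $P(|v|\le x)\le Cx$. If also $v\in V$, then*
$$P(|U|1\{|v|\le x|U|\})\le Cx, \tag{A.2}$$
*and for every event $W$,*
$$P(|U|1_W)\le C\{P(|v|1_W)\}^{1/2},\qquad P(|U|1_W)\le xP(W)+Ce^{-cx}. \tag{A.3}$$

*Proof.* Suppose that $v$ is not constant, and write $v=a+b\xi$ with $\xi$ standardized, $b>0$, and $a^2+b^2=1$. The tail bound follows from (A2). The density of $v$ at $u$ is at most $(K/b)\exp\{-|u-a|/(Kb)\}$. For $|u|\le1/2$ this is at most $C$, because $b\le1/2$ implies $|u-a|\ge1/3$. This gives the second bound.

If $v\in V$, then $(U,\xi)$ is standardized. The same calculation bounds the density of $(U,v)$ at $(y,u)$ by $Ce^{-c|y|}$ for $|u|\le1/2$. Hence the left side of (A.2) is at most
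$$Cx\int y^2e^{-c|y|}\,dy+P(|U|1\{x|U|>1/2\})\le Cx .$$
These bounds also hold for constant $v$, since then $|v|=1$.

By (A.2), $P(|U|1_W)\le Cx+x^{-1}P(|v|1_W)$, and optimizing over $x$ gives the first part of (A.3). The second part follows from $|U|\le x+(|U|-x)_+$. $\square$

The next lemma says that an event of moderate probability can be narrow in only a few directions.

**Lemma A.2.** *Let $P(W)=\delta>0$ and $\lambda>1$. There is a subspace $F\subset V$ with $\dim F\le1+2\log(2/\delta)/\log\lambda$ such that*
$$P\Big\{|h|\ge\frac{\operatorname{dist}(h,F)}{8K\lambda}\ \Big|\ W\Big\}\ge\frac14\qquad\text{for all }h\in V,$$
*where distance is measured in $\|\cdot\|$.*

*Proof.* Start with the space of constants. As long as the conclusion fails, add a violating function, scaled to have distance $8K\lambda$ from the current space. Suppose that $h_1,\dots,h_k$ have been added. Each satisfies $P(|h_i|\ge1\mid W)<1/4$. By Markov's inequality, with probability at least $\delta/2$ there is a set $I$ of $m=\lceil k/2\rceil$ indices such that $|h_i|<1$ for all $i\in I$.

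For fixed $I$, the covariance determinant of $(h_i)_{i\in I}$ is the product of the squared distances from each $h_i$ to the span of the constants and its predecessors in $I$. It is therefore at least $(8K\lambda)^{2m}$. By (A2), this vector has density at most $(8\lambda)^{-m}$. A union bound gives
$$\delta/2\le2^k2^m(8\lambda)^{-m}\le\lambda^{-k/2}.$$
The construction thus stops with $k\le2\log(2/\delta)/\log\lambda$. $\square$

By Lemma A.1, we may fix $L=C_1\ell\ge1$ such that $P(v^21\{|v|>L\})\le\epsilon^2$ for every affine $v$ of norm one. Let $\mathcal C$ be the class of Boolean combinations of at most six half-spaces in the variables $(Y,\mathbf X_S,X_j)$.

**Lemma A.3.** *For each fixed subspace $F\subset V$, with probability at least $1-2e^{-t}$,*
$$|G(v)|\le C\{(\dim F+t)/n\}^{1/2}\|v\|\qquad(v\in F). \tag{A.4}$$
*Moreover, there is an event $\Omega$, with $\Pr(\Omega^c)\le Ce^{-t}$, on which:*

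*(a) for all $B\in\mathcal C$, we have $|P_nB-PB|\le C\epsilon$, $PB\le2P_nB+C\epsilon^2\ell$, and $P_nB\le2PB+C\epsilon^2\ell$;*

*(b) $|G(v)|\le C\epsilon\|v\|$ for all $v\in V$;*

*(c) $|(P_n-P)\{\psi(Y-f)U\}|\le C\epsilon$ for all $f\in V$;*

*(d) $|P_nU^2-1|+P_n(U^21\{|U|>L\})\le C\epsilon_1$.*

*Proof.* For unit $v$, the variable $\psi(R)v$ is centered and subexponential. Bernstein's inequality on a $1/2$-net of size at most $5^{\dim F}$ gives (A.4), and hence (b).

The class $\mathcal C$ has VC dimension at most $Cd$. The uniform entropy bound (van der Vaart and Wellner 1996, Theorems 2.6.7 and 2.14.1), with envelopes $1$ and $|U|$, bounds the expected suprema in the first part of (a) and in (c) by $C(d/n)^{1/2}$. The Doob martingale differences of these suprema are bounded by $C(1+|U_i|)/n$. Bernstein's inequality for martingales, used as in Yurinskii (1976), bounds their deviations by $C(t/n)^{1/2}$.

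Let $\Pi$ be the growth function of $\mathcal C$, and put $\gamma=\{\log\Pi(2n)+t+\log4\}/n$. The relative deviation inequalities (Boucheron, Bousquet, and Lugosi 2005, Theorem 5.1) state that, with probability at least $1-2e^{-t}$,
$$PB-P_nB\le2(\gamma PB)^{1/2},\qquad P_nB-PB\le2(\gamma P_nB)^{1/2}\qquad(B\in\mathcal C).$$
Sauer's lemma gives $\gamma\le C\epsilon^2\ell$, which completes (a).

Finally, an average of independent copies of a variable with tail $Ce^{-c\sqrt x}$ is within $C\{(t/n)^{1/2}+t^2/n\}$ of its mean with probability at least $1-2e^{-t}$ (Kuchibhotla and Chakrabortty 2022, Theorem 3.1). This gives (d). For a sub-Gaussian design, Bernstein's inequality gives (d) without the term $t^2/n$. $\square$

**Lemma A.4.** *On $\Omega$,*
$$\Phi(\widehat h)\le2\Gamma+C\epsilon^2\ell^2\|\widehat h\|, \tag{A.5}$$
$$\Big|\widehat q-\frac{P\{\psi(Y-\widehat f_S)U\}}{\sqrt{\tau(1-\tau)}}\Big|\le C\epsilon_1,\qquad 
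|\widehat q-q|\le C\{P(|U|1_{W_{\widehat h}})+\epsilon_1\}. \tag{A.6}$$

*Proof.* For (A.5), assume $\widehat h\ne0$ and put $v=\widehat h/\|\widehat h\|$. Apply the second inequality in (a) to $W_{\widehat h}\cap\{|v|>x\}$ and integrate over $0<x<L$. Then use $P(|v|-L)_+\le\epsilon^2$ and (A.1).

For (A.6), we may assume that $\epsilon_1$ is small, since the left sides are bounded. Lemma A.1 and (a) give $\|v\|_n\ge c\|v\|$ on $V$. Take $v\in V$ with $\|v\|=1$, let a bar denote clipping to $[-L,L]$, and write
$$Uv=\bar U\bar v+\bar U(v-\bar v)+(U-\bar U)v .$$
Since $P(Uv)=0$, we have $|P(\bar U\bar v)|\le2\epsilon$. Integrating (a) over the sets $\{\pm U>x,\pm v>y\}$, $0<x,y<L$, gives $|(P_n-P)(\bar U\bar v)|\le CL^2\epsilon$. By the Cauchy–Schwarz inequality, (a), and (d), the sample means of the other two terms are at most $CL\epsilon\ell^{1/2}\|v\|_n$ and $C\epsilon_1^{1/2}\|v\|_n$ in absolute value. Thus $|P_n(Uv)|\le C\epsilon_1^{1/2}\|v\|_n$.

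Let $u$ be the sample projection of $U$ on $V$. We have shown that $\|u\|_n^2\le C\epsilon_1$. With (d), this gives
$$\big|\|U-u\|_n^2-1\big|\le C\epsilon_1 .$$
Since $\psi(Y-\widehat f_S)$ and $\psi^*$ differ at no more than $d$ observations,
$$|P_n\{\psi(Y-\widehat f_S)u\}|\le(d/n)^{1/2}\|u\|_n\le C\epsilon .$$
Now $\widehat U_{j,S}=(U-u)/\|U-u\|_n$, so (c) gives the first part of (A.6). The second follows from (2). $\square$

**Lemma A.5.** *Suppose that $d\ge n^{1/3}$, and put $\eta=(t/n)^{1/2}+\epsilon^2\ell^2$. For a sufficiently large constant $A$, the event*
$$\mathcal B=\Omega\cap\{P(W_{\widehat h})\ge A\epsilon\}\cap\{\Phi(\widehat h)\ge A\eta\|\widehat h\|\}$$
*has probability at most $4e^{-t/2}$.*

*Proof.* Take $A\ge1$. The constants $C$ below do not depend on $A$. Write $h=\widehat h$. On $\mathcal B$ we have $h\ne0$, and for large $A$, (A.5) gives
$$0<A\eta\|h\|\le\Phi(h)\le4\Gamma . \tag{A.7}$$
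Draw a second, independent sample, and mark its quantities with primes. By symmetry,
$$\Pr(\mathcal B)^2\le2\Pr(\mathcal B\cap\mathcal B'\cap\{\Gamma'\le\Gamma\}). \tag{A.8}$$
Given the first sample, $h$ is fixed. By Bernstein's inequality, with probability at least $1-4e^{-t}$,
$$P_n'(|h|1_{W_h})\le\Phi(h)+C\eta\|h\|,\qquad |G'(h)|\le C\eta\|h\|. \tag{A.9}$$
Let $\mathcal D$ be the intersection of (A.9) with the event on the right side of (A.8). It suffices to show that $\Pr(\mathcal D)\le4e^{-t}$.

*Step 1: the first fit is small where the second fit changes signs.* At each observation of the second sample,
$$w'(sh)_+\le|h|1_{W_h}+w'|h'| .$$
This is clear if $w'=0$ or $sh>|R|$. In the remaining case, $(sh)_+\le|R|\le|h'|$. Using $|h|=2(sh)_+-sh$ and (A.1) for the second sample, we obtain
$$P_n'(w'|h|)\le2P_n'(|h|1_{W_h})+2\Gamma'-G'(h).$$
On $\mathcal D$, (A.7) and (A.9) bound the right side by $C\Gamma$. Since $w'=1$ on $W_{h'}$,
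$$P_n'(|h|1_{W_{h'}})\le C\Gamma . \tag{A.10}$$

*Step 2: the first fit is close to subspaces determined by the second sample.* Fix a second sample in $\mathcal B'$. Then $P(W_{h'})\ge A\epsilon\ge n^{-1/3}$. Apply Lemma A.2 to $W_{h'}$ with $\lambda_1=e$ and with $\lambda_2=en^{1/8}$. This gives subspaces $F_1,F_2$, not depending on the first sample, with
$$\dim F_1\le C\log(en),\qquad \dim F_2\le C .$$
For $k=1,2$, the set $W_{h'}\cap\{|h|\ge\operatorname{dist}(h,F_k)/(8K\lambda_k)\}$ belongs to $\mathcal C$ and has probability at least $A\epsilon/4$. For large $A$, its $P_n'$-measure is at least $A\epsilon/8$ by (a). Hence (A.10) gives, on $\mathcal D$,
$$\operatorname{dist}(h,F_1)\le\frac{C\Gamma}{A\epsilon},\qquad 
\operatorname{dist}(h,F_2)\le\frac{Cn^{1/8}\Gamma}{A\epsilon}. \tag{A.11}$$

*Step 3: these subspaces carry too little noise.* With probability at least $1-4e^{-t}$ over the first sample, (A.4) holds for both $F_2$ and $F=F_1+F_2$. Suppose that it does and that $\mathcal D$ occurs. Decompose $h=h_1+h_2+h_3$ orthogonally, with $h_1\perp F$, $h_2\in F\cap F_2^\perp$, and $h_3\in F_2$. Then $\|h_1\|\le\operatorname{dist}(h,F_1)$ and $\|h_2\|\le\operatorname{dist}(h,F_2)$. By (b), (A.4), (A.7), (A.11), and $\epsilon\ge n^{-1/3}$,
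$$\begin{aligned}
\Gamma=G(h)&\le C\epsilon\|h_1\|+C\{\log(en)/n\}^{1/2}\|h_2\|+C(t/n)^{1/2}\|h\|\\
&\le\frac{C\Gamma}{A}\big\{2+n^{-1/24}\log^{1/2}(en)\big\}\le\frac{C\Gamma}{A}.
\end{aligned}$$
For large $A$, this contradicts $\Gamma>0$. Thus, for every fixed second sample, the section of $\mathcal D$ has probability at most $4e^{-t}$. Fubini's theorem completes the proof. $\square$

**Proof of Theorem 1.** Fix a pair and any $t\ge1$, and take $d=\max(r+1,\lceil n^{1/3}\rceil)$. If $\epsilon>\epsilon_0$, then $\Delta(r,t)\ge c$ and the claim is trivial. Otherwise, considering which of $r+1$, $\lceil n^{1/3}\rceil$, and $t$ is largest shows that $\epsilon\ell\le C\Delta(r,t)$.

On $\Omega\setminus\mathcal B$ there are two cases. If $P(W_{\widehat h})<A\epsilon$, the second part of (A.3), with $x=C\ell$, gives $P(|U|1_{W_{\widehat h}})\le C\epsilon\ell$. Otherwise $\widehat h\neq0$ and $\Phi(\widehat h)<A\eta\|\widehat h\|$, so the first part of (A.3) gives
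$$P(|U|1_{W_{\widehat h}})\le C\eta^{1/2}\le C\{(t/n)^{1/4}+\epsilon\ell\}.$$
By (A.6) and Lemmas A.3 and A.5, for some $C_2\ge1$,
$$\Pr\big[|\widehat q-q|>C\{\Delta(r,t)+\chi t^2/n\}\big]\le C_2e^{-t/2}.$$
Replacing $t$ by $2t+2\log C_2$ makes the right side $e^{-t}$ and changes only the constant $C$. For $t\le n^{3/7}$, we have $t^2/n\le(t/n)^{1/4}$. A union bound over $\mathcal I$ proves (3). $\square$

**Proof of Theorem 2.** We construct a square-root singularity in $q$. It resembles the behavior of extreme geometric quantiles found by Girard and Stupfler (2017).

*The laws.* Let $\xi_0,\dots,\xi_p$ be independent standard normal variables. Set $X_1=\xi_1$, $X_2=\xi_2$, and, for $k>2$,
$$X_k=\xi_k+r^{-1/2}\xi_1\ \text{ if }k\in\textstyle\bigcup_lS_l,\qquad X_k=\xi_k+\xi_2\ \text{ otherwise}.$$
Then $U_{j_l,S_l}=(\xi_{j_l}+\xi_2)/\sqrt2$. Put $\zeta_0=0$ and $\zeta_m=r^{-1/2}\sum_{k\in S_m}\xi_k$ for $m\ge1$. Let
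$$\theta=\tfrac1{100}\min\big[1,\{\log(N+1)/n\}^{1/2}\big],\qquad a=\sqrt2/4-\theta .$$
Under $P_m$, draw $J\in\{0,\pm1,\pm2\}$ given $\mathbf X$, independently of $\xi_0$ and symmetrically about zero, with
$$P_m(|J|=1\mid\mathbf X)=\tfrac12,\qquad P_m(|J|=2\mid\mathbf X)=\tfrac34-a+\theta\operatorname{sgn}(\xi_1\zeta_m),$$
where $\operatorname{sgn}0=0$. The remaining probability, that of $J=0$, exceeds $0.08$. For a large $M$ to be chosen, set
$$Y=M\xi_1+J(M\xi_1-\xi_2)+\xi_0 .$$
Given $\mathbf X$, this is a mixture of unit-variance normal laws, symmetric about $MX_1$. This proves (i).

*The limit of $q$.* Fix $l$ and $m$. The event $J=-1$ has probability $1/4$, is independent of $\mathbf X$, and gives $Y=\xi_2+\xi_0$. On its complement, $|Y|\to\infty$ as $M\to\infty$, with sign $\operatorname{sgn}\{(1+J)\xi_1\}$. The conditional mean of $\operatorname{sgn}\{(1+J)\xi_1\}$ given $\mathbf X$ is
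$$g_m=a\operatorname{sgn}\xi_1-\theta\operatorname{sgn}\zeta_m .$$
By dominated convergence, for $f\in V_{S_l}$,
$$P_m(|Y-f|-|Y|)\to\tfrac14E(|\xi_2+\xi_0-f|-|\xi_2+\xi_0|)-E(g_mf).$$
For any fixed slopes, the limit is uniquely minimized at intercept zero. For centered $f$, it equals, up to an additive constant,
$$(2/\pi)^{1/2}\big\{\tfrac14(2+\|f\|^2)^{1/2}-E(bf)\big\},$$
where $b$ is the projection of $a\xi_1-\theta\zeta_m$ on $V_{S_l}$.

We check below that $\|b\|<1/4$. The limit then has a unique minimizer $f^*$, determined by $f^*/(2+\|f^*\|^2)^{1/2}=4b$. By convexity, $f_{S_l}\to f^*$. Since $U_{j_l,S_l}$ is independent of $g_m$, dominated convergence gives
$$q(j_l,S_l)\to\tfrac14E\{\operatorname{sgn}(\xi_2+\xi_0-f^*)U_{j_l,S_l}\}
=\Big(\frac{1/16-\|b\|^2}{2\pi}\Big)^{1/2}. \tag{A.12}$$

*Separation.* Put $o=|S_l\cap S_m|/r$, with $o=0$ when $m=0$. The centered part of $V_{S_l}$ is the orthogonal sum of the line through $\xi_1+\zeta_l$ and the contrasts in $(\xi_k)_{k\in S_l}$. Hence $\|b\|^2=(a-\theta o)^2/2+\theta^2o(1-o)$, that is,
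$$\frac1{16}-\|b\|^2=\frac{\sqrt2}{4}(1+o)\theta-\Big(\frac12+2o-\frac{o^2}2\Big)\theta^2 .$$
This is positive. It is at least $0.68\theta$ when $m=l$, and at most $0.54\theta$ otherwise. By (A.12), we can fix $M$ so large that, under $P_m$, $q(j_l,S_l)\ge0.32\sqrt\theta$ for $l=m$ and $q(j_l,S_l)\le0.30\sqrt\theta$ for $l\ne m$. Let $B_m$ be the event that $\widetilde q$ is at distance less than $0.01\sqrt\theta$ from the QPCOR under $P_m$ in every coordinate. The events $B_0,\dots,B_N$ are disjoint.

*Testing.* The Kullback–Leibler divergence of $P_m$ from $P_0$ is at most the chi-square divergence between the laws of $(\mathbf X,J)$. Thus
$$\mathrm{KL}(P_m,P_0)\le\frac{2(\theta/2)^2}{0.19}+\frac{\theta^2}{0.09}\le14\theta^2 .$$
Birgé's inequality (Massart 2007, Corollary 2.18) gives, for disjoint events,
$$\min_mP_m^{\otimes n}(B_m)\le\max\Big\{\frac{2e}{2e+1},\ \frac{n\max_m\mathrm{KL}(P_m,P_0)}{\log(N+1)}\Big\}.$$
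The right side is less than $6/7$, which proves (ii). $\square$

**Proof of Theorem 3.** Let $\mathbf X_S=\mathbf Z\sim N(0,I_r)$, let $X_j=U$ be a centered Laplace variable with variance one, and let $T$ be uniform on $(-1,1)$, all independent. For a small constant $c_1$, put $\delta=c_1(r/n)^{1/2}$ and $H=\{|U|>2^{-1/2}\log(1/\delta)\}$, so that $P(H)=\delta$. For $\sigma>0$, set
$$Y=\sigma|T|U\ \text{ on }H,\qquad Y=T\ \text{ on }H^c .$$
Condition (A1) holds. Since $Y$ is symmetric and independent of $\mathbf Z$, we may take $f_S=0$, and
$$q=P(|U|1_H)\ge2^{-1/2}\delta\log(1/\delta). \tag{A.13}$$
For nonzero $f\in V$, the symmetry of $U$ shows that both $\operatorname{sgn}(Y-f)U1_{H^c}$ and $\operatorname{sgn}(-f)U1_H$ have mean zero. By (A.2),
$$|P\{\operatorname{sgn}(Y-f)U\}|\le2P(|U|1\{|f|\le\sigma|U|\})\le C\sigma/\|f\| . \tag{A.14}$$

Let $Q_\sigma(f)=nP_n|Y-f|$, defined also for $\sigma=0$. Let $I$ index the observations in $H$, and put $g=\sum_{i\notin I}\operatorname{sgn}(T_i)\mathbf Z_i$. The directional derivative of $Q_0$ at zero along $g^T\mathbf Z/|g|$ is
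$$-|g|+\sum_{i\in I}|g^T\mathbf Z_i|/|g| .$$
Given all $(U_i,T_i)$, the vector $g$ is $N\{0,(n-|I|)I_r\}$ and is independent of $(\mathbf Z_i)_{i\in I}$. Thus the sum has mean at most $n\delta=c_1(nr)^{1/2}$. For all small $c_1$, we also have $|g|\ge c_2(nr)^{1/2}$ with probability at least $0.95$, where $c_2$ is universal. By Markov's inequality, we can fix $c_1$ so that the derivative is negative with probability at least $0.9$.

On that event, $\min Q_0<Q_0(0)$. Since $Q_\sigma\to Q_0$ uniformly, the minimizers of $Q_\sigma$ stay away from zero as $\sigma\to0$. By (A.14), for sufficiently small $\sigma$,
$$|P\{\operatorname{sgn}(Y-\widehat f_S)U\}|\le(r/n)^{1/2}$$
with probability at least $0.8$.

Now apply the first part of (A.6), with $d=r+1$ and $t$ a large constant. Its constants do not depend on $\sigma$. We obtain $|\widehat q|\le C(r/n)^{1/2}$ with probability at least $1/2$. Comparison with (A.13) proves the theorem once $n/r$ exceeds a universal constant. $\square$

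**Proof of Proposition 1.** Let $\theta=1/(4n)$. Let $\xi$ and $X_2$ be fair signs and let $B$ be a fair Bernoulli variable, all independent. Put $X_1=\xi$ if $B=1$ and $X_1=\theta\xi$ otherwise. The covariance matrix is $\operatorname{diag}\{(1+\theta^2)/2,1\}$.

Under $P_\pm$, let $D$ be a sign with conditional mean $\pm\theta B\xi$, and let $T$ be independently uniform on $(0,1)$. Set $Y=\theta DT$ on $H=\{B=0,X_2=\xi\}$, and $Y=D(1+T)$ elsewhere.

Each law is invariant under $(Y,\mathbf X)\mapsto-(Y,\mathbf X)$, so some population fit has the form $bX_1$. For $|b|<1$, the derivative of $P_\pm|Y-bX_1|$ is within $\theta/4$ of $\mp\theta/2$. For $|b|>2$, it has the sign of $b$. Hence $\pm b\in[1,2]$ at the fit.

It follows that $\operatorname{sgn}(Y-bX_1)=\mp X_2$ on $H$. On $\{B=0\}\setminus H$ this sign is the fair sign $D$, and on $\{B=1\}$ it is independent of $X_2$. Therefore $q=\mp1/4$ under $P_\pm$. The total variation distance between the laws of the two samples is at most $n\theta/2=1/8$, so the two error probabilities sum to at least $7/8$. $\square$

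**Proof of Proposition 2.** Take $d=r+1$, and let the constants depend also on $a_1,a_2,a_3$. We may assume that $\epsilon$ is small. On $\Omega$, (A.5) and (b) give $\Phi(\widehat h)\le C\epsilon\|\widehat h\|$. The lower density bound and Lemma A.1 give
$$\Phi(h)\ge a_2P\{|h|\min(|h|,a_3)\}\ge c\|h\|\min(\|h\|,1).$$
Hence $\|\widehat h\|\le C\epsilon$. The upper density bound then gives $P(|U|1_{W_{\widehat h}})\le a_1P|U\widehat h|\le C\epsilon$. Apply (A.6), rescale $t$, and take a union bound. $\square$

## References

Boucheron, S., Bousquet, O., and Lugosi, G. (2005), "Theory of Classification: A Survey of Some Recent Advances," *ESAIM: Probability and Statistics*, 9, 323–375.

Chen, H., and Lee, J. H. (2024), "Predictive Quantile Regression with High-Dimensional Predictors: The Variable Screening Approach," arXiv:2410.15097.

Duchi, J. C. (2025), "A Few Observations on Sample-Conditional Coverage in Conformal Prediction," arXiv:2503.00220.

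Fan, J., and Lv, J. (2008), "Sure Independence Screening for Ultrahigh Dimensional Feature Space," *Journal of the Royal Statistical Society, Series B*, 70, 849–911.

Gibbs, I., Cherian, J. J., and Candès, E. J. (2025), "Conformal Prediction with Conditional Guarantees," *Journal of the Royal Statistical Society, Series B*, 87, 1100–1126.

Girard, S., and Stupfler, G. (2017), "Intriguing Properties of Extreme Geometric Quantiles," *REVSTAT*, 15, 107–139.

Gutenbrunner, C., and Jurečková, J. (1992), "Regression Rank Scores and Regression Quantiles," *Annals of Statistics*, 20, 305–330.

He, X., Wang, L., and Hong, H. G. (2013), "Quantile-Adaptive Model-Free Variable Screening for High-Dimensional Heterogeneous Data," *Annals of Statistics*, 41, 342–369.

Kim, A. K. H., and Samworth, R. J. (2016), "Global Rates of Convergence in Log-Concave Density Estimation," *Annals of Statistics*, 44, 2756–2779.

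Klartag, B., and Lehec, J. (2025), "Affirmative Resolution of Bourgain's Slicing Problem Using Guan's Bound," *Geometric and Functional Analysis*, 35; arXiv:2412.15044.

Kuchibhotla, A. K., and Chakrabortty, A. (2022), "Moving Beyond Sub-Gaussianity in High-Dimensional Statistics: Applications in Covariance Estimation and Linear Regression," *Information and Inference*, 11, 1389–1456.

Li, G., Li, Y., and Tsai, C.-L. (2015), "Quantile Correlations and Quantile Autoregressive Modeling," *Journal of the American Statistical Association*, 110, 246–261.

Ma, S., Li, R., and Tsai, C.-L. (2017), "Variable Screening via Quantile Partial Correlation," *Journal of the American Statistical Association*, 112, 650–663.

Machado, J. A. F., and Santos Silva, J. M. C. (2005), "Quantiles for Counts," *Journal of the American Statistical Association*, 100, 1226–1237.

Massart, P. (2007), *Concentration Inequalities and Model Selection*, Berlin: Springer.

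Rudelson, M., and Vershynin, R. (2015), "Small Ball Probabilities for Linear Images of High-Dimensional Distributions," *International Mathematics Research Notices*, 2015, 9594–9617.

Tsybakov, A. B. (2004), "Optimal Aggregation of Classifiers in Statistical Learning," *Annals of Statistics*, 32, 135–166.

van der Vaart, A. W., and Wellner, J. A. (1996), *Weak Convergence and Empirical Processes*, New York: Springer.

Xia, X., and Li, J. (2021), "Copula-Based Partial Correlation Screening: A Joint and Robust Approach," *Statistica Sinica*, 31, 421–447.

Yurinskii, V. V. (1976), "Exponential Inequalities for Sums of Random Vectors," *Journal of Multivariate Analysis*, 6, 473–499.
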